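# Beating 2Δ Is PSPACE-Hard for Non-Idling Schedules of Jobs with Decaying Value on Unrelated Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of $J$ jobs with independent random service times is run non-preemptively on $N$ initially free processors. Each job earns a reward that decays with its completion time. For identical processors, Chan and Bambos showed that a greedy schedule is within a factor $2+\Delta$ of optimal, where $\Delta$ is the expected largest service time divided by the smallest mean. They left processor-dependent service times open and suggested optimizing over non-idling policies. We determine how far their guarantee can be carried when a job's service time may depend arbitrarily on the processor.

A greedy policy based on stable matchings is within a factor $2\Delta+2$ of optimal. Changing its first time slot improves this to $2\Delta$ when $\Delta\ge144$. Conversely, for every rational $\Delta>1$, it is PSPACE-hard to approximate the best *non-idling* policy within any factor below $2\Delta$. Thus, unless PSPACE = BPP, the best factor achievable by a polynomial-time non-idling policy is exactly $2\Delta$ for rational $\Delta\ge144$. For every rational $\Delta>1$ it is within an additive 2 of the greedy guarantee.

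## 1 Introduction

Consider $J$ jobs waiting for $N$ processors. Job $j$ needs a random time $\sigma_{jn}$ on processor $n$ and cannot be interrupted. If it finishes at time $t$ it earns $w_j(t)$, which is non-increasing in $t$. The scheduler knows the distributions and the reward functions, and seeks the largest expected total reward.

Chan and Bambos [1] studied identical processors. Their greedy policy starts the jobs with the highest expected reward per unit of expected service time, and it loses a factor of at most $2+\Delta$. Their conclusion asks about processor-dependent service times. It notes that an optimal policy may then leave slow processors unused, and offers maximization over non-idling policies as one way forward.

Two features make this problem different. First, starting a job early can now destroy its value, because a slow processor may hold it past its deadline. Second, a non-idling policy can protect a valuable job only by finding other work for the slow processors. We show that finding this work is intractable, to the point that a myopic rule has the best possible worst-case guarantee.

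### 1.1 Applications

In the clinical setting of [1], treatment time depends on both the patient and the physician, and it is hard to justify keeping a patient waiting while a physician is free. Computing clusters often combine heterogeneous hardware with work-conserving dispatchers in the same way. Our results concern the worst case of such systems and do not address typical instances.

### 1.2 Literature Review

Master, Chan and Bambos [2] analyze several myopic rules on identical processors and leave the tightness of $2+\Delta$ open. Chan and Farias [3] obtain a factor of 2 for a related preemptive model. Time-indexed linear programs give constant factors for correlated stochastic knapsack [4, 5] and for one server with expiring jobs [6]. Such methods rely on being able to reject jobs or to wait.

Deliberate idleness is known to help with a slow server [7], and even with identical processors [8]. Arkin, Bender, Mitchell and Skiena [9] show that a requirement to stay busy makes deterministic scheduling inapproximable when the goal is to *minimize* the work done. One of their bounds is linear in the ratio of job lengths. The idea that a policy must find harmless work to avoid a harmful start appears there.

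Papadimitriou [10] proved PSPACE-hardness for stochastic scheduling with a form of precedence constraints. For independent jobs, recent work establishes the hardness of exact computation under completion-time objectives [11, 12].

The closest reduction to ours is that of Papadimitriou, Pollner, Saberi and Wajc [13], who show that online stochastic matching is PSPACE-hard to approximate within some constant. We borrow their device of representing literals by resources and testing clauses by rare arrivals. We have to implement it without arrivals, and then amplify a vanishing additive gap to the exact factor $2\Delta$. We know of no earlier approximation threshold for the model studied here.

### 1.3 Summary of Results

All results assume independent jobs and initially free processors.

- The greedy policy extends to processor-dependent service times with factor $2\Delta+2$ (Theorem 1). A variant has factor $2\Delta$ for $\Delta\ge144$ (Theorem 2). Both are non-idling and myopic, and both are compared with the unrestricted optimum.
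- For every rational $\Delta>1$, it is PSPACE-hard to tell whether some non-idling policy earns nearly $2\Delta$ or none earns much more than 1 (Theorem 3). The gap persists if $N^{1-\epsilon}$ processors may be left idle.
- The hardness needs both ingredients. A factor of 4 is achievable if idling is unrestricted or the processors are identical, in time polynomial in the input and the horizon (Section 5).

Section 2 sets up the model. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 treats special cases, and also shows that the original factor $2+\Delta$ is tight for the greedy policy. Section 6 concludes.

## 2 Model Formulation

Time is slotted, with $t=0,1,2,\dots$. At time 0 all jobs are waiting and all processors are free. If job $j$ starts on processor $n_j$ at time $S_j$, it holds that processor until $C_j=S_j+\sigma_{jn_j}$ and earns $w_j(C_j)$. As in [1], a job stays in the buffer until it is served, whatever its value.

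**Assumption 1.** The service times are positive integers with finite means. The vectors $(\sigma_{j1},\dots,\sigma_{jN})$ are independent across jobs.

**Assumption 2.** Each $w_j$ is non-negative and non-increasing.

Write
$$v_{jn}(t)=E[w_j(t+\sigma_{jn})],\qquad \mu_{jn}=E[\sigma_{jn}],\qquad \mu=\min_{j,n}\mu_{jn},\qquad L=\max_{j,n}\sigma_{jn}.$$
A *$\Delta$-system* is one with $E[L]\le\Delta\mu$. The processors are *identical* if $\sigma_{jn}$ does not depend on $n$. In that case $E[L]/\mu$ is the parameter of [1].

A policy may randomize, and it observes completions as they occur. A job's service times are independent of everything that precedes its start. Hence the expected reward of a policy $\pi$ is
$$V^\pi=E\sum_j v_{jn_j}(S_j).$$

A policy is *$\ell$-idling* if at most $\ell$ processors are idle in any slot in which a job is left waiting. It is *non-idling* if it is 0-idling. Let $V^*$ be the supremum of $V^\pi$ over all policies, and $V^{\rm ni}$ the supremum over non-idling policies.

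For statements about running time, the distributions have finite support, the rewards are step functions, and both are listed explicitly with rational data. A polynomial-time policy makes each decision in polynomial time.

## 3 Greedy Heuristics for Processor-Dependent Service

In each slot, let every free processor $n$ rank the waiting jobs by their *rate* $v_{jn}(t)/\mu_{jn}$. Let every waiting job $j$ rank the free processors by $v_{jn}(t)$. Break ties by index.

The *greedy policy* starts a stable matching, computed by the Gale–Shapley algorithm [14]. It is non-idling, and on identical processors it is the policy of [1]. Stability says that for each waiting job $j$ and free processor $n$, at least one of the following holds:

- $j$ starts on a processor $n'$ with $v_{jn'}(t)\ge v_{jn}(t)$;
- $n$ starts a job whose rate is at least $v_{jn}(t)/\mu_{jn}$.

### 3.1 Sub-optimality of Non-Idling Policies

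The following example shows where $2\Delta$ comes from. It is also a component of the reduction.

**Example 1 (One Fast Processor).** Fix $\Delta>1$ and put $p=1/\Delta$ and $\bar p=1-p$. Choose positive integers $a,R,d$ with $p\le1-1/d$, and set
$$H=d(2Ra+1),\qquad H'=(1-1/d)H=H-2Ra-1.$$

There are $2R$ *urgent* jobs with the common deadline $H-1$. Each takes $H$ slots on every slow processor, where it therefore earns nothing. On the single fast processor they behave as follows.

- Each of the $R$ type I jobs takes $H'$ slots with probability $p/(1-1/d)$, and $a$ slots otherwise. It earns 1 if it meets the deadline.
- Each of the $R$ type II jobs takes $H$ slots with probability $p$, and $a$ slots otherwise. It earns $1/\bar p$ if it meets the deadline.

All means are at least $pH$ and all service times are at most $H$, so this is a $\Delta$-system. No start has expected reward above 1.

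Let the fast processor run type I jobs until one takes $H'$ slots or none remain. Let it then run type II jobs until one takes $H$ slots or none remain. Since $H'+2Ra=H-1$, each of these starts has expected reward 1. The two truncated geometric counts give a total of at least
$$U=(2-1/d)(1-\bar p^{\,R})\Delta,$$
which tends to $2\Delta$ as $d,R\to\infty$.

With $2R-1$ slow processors, however, a non-idling policy must start every job at time 0. It earns at most 1.

### 3.2 The Greedy Policy Is a $(2\Delta+2)$-Approximation

We bound the optimum by dual fitting, placing a price on each job and on each slot of processor time.

**Lemma 1 (Prices).** *In a $\Delta$-system, let $A_j\ge0$ be constants and let $\phi_n\ge0$ be deterministic non-increasing functions. Suppose $v_{jn}(t)\le A_j+\mu_{jn}\phi_n(t)$ for all $j,n,t$. Then*
$$V^*\le\sum_jA_j+\sum_n\Big(\Delta\mu\,\phi_n(0)+\sum_{t\ge0}\phi_n(t)\Big).$$

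**Proof.** For any policy, Assumption 1 gives
$$V^\pi\le\sum_jA_j+E\sum_j\mu_{jn_j}\phi_{n_j}(S_j)=\sum_jA_j+E\sum_j\sigma_{jn_j}\phi_{n_j}(S_j).$$
A job occupying slot $t$ started no earlier than $(t-L)^+$. The jobs on processor $n$ therefore contribute at most
$$\sum_{t\ge 0}\phi_n((t-L)^+)=L\phi_n(0)+\sum_{t\ge 0}\phi_n(t).$$
Taking expectations completes the proof. ∎

The prices will come from the greedy rates. Consider a policy that uses the greedy matching in every slot from $t_0\in\{0,1\}$ onward. We use the following notation.

- $\tau_n$ is the first time from $t_0$ onward at which processor $n$ is free.
- For $t\ge\tau_n$, $r_n(t)$ is the rate, evaluated at its start, of the job occupying $n$ in slot $t$. It is 0 if $n$ is idle.
- $L_n$ is the largest service time, on any processor, of a job with $S_j\ge\tau_n$. It is 0 if there is no such job.
- For $t\ge\tau_n$, $\hat r_n(t)=r_n(\max\{\tau_n,t-L_n\})$.
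- $X_j=w_j(C_j)\mathbf 1\{S_j\ge t_0\}$ and $G=\sum_jE[X_j]$. The part of $G$ earned on processor $n$ is $G_n$.

The delay by $L_n$ accounts for jobs that are being held on other processors.

**Lemma 2 (Greedy Rates).** *The following hold in a $\Delta$-system.*

*(i) The function $r_n$ is non-increasing, and*
$$E\sum_{t\ge\tau_n}r_n(t)=G_n,\qquad \mu E[r_n(\tau_n)]\le G_n,\qquad E\sum_{t\ge\tau_n}\hat r_n(t)\le(1+\Delta)G_n.$$

*(ii) For each fixed $j,n,t$ there is an event $B$ with $v_{jn}(t)P(B)\le E[X_j\mathbf 1_B]$. Outside $B$, if $\tau_n\le\min\{t,S_j\}$ and $C_j>t$, then $v_{jn}(t)\le\mu_{jn}\hat r_n(t)$.*

**Proof.** Suppose $\tau_n\le u\le S_j$. Apply stability in the last slot, up to and including $u$, at whose beginning $n$ was free. Since $v_{jn}$ is non-increasing,
$$v_{jn}(u)\le\mu_{jn}r_n(u),\qquad\text{or else}\qquad u=S_j\ \text{ and }\ v_{jn}(u)\le v_{jn_j}(u).\tag{1}$$

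(i) Apply (1) to the next job that $n$ will run. This shows that successive rates on $n$ do not increase. A processor idles only after the buffer is empty, so $r_n$ is non-increasing.

A job $j$ on $n$ contributes $\sigma_{jn}v_{jn}(S_j)/\mu_{jn}$ to $\sum_t r_n(t)$, which gives the equality. The first inequality follows by counting only the job started at $\tau_n$.

The history at $\tau_n$ determines $r_n(\tau_n)$. Given that history, the waiting jobs have their original distributions. Thus
$$E[L_nr_n(\tau_n)]\le E[L]\,E[r_n(\tau_n)]\le\Delta G_n.$$
The last inequality in (i) follows because $\sum_t\hat r_n(t)=L_nr_n(\tau_n)+\sum_tr_n(t)$.

(ii) Let $B$ be the event that $\tau_n\le S_j\le t$ and $v_{jn}(S_j)\le v_{jn_j}(S_j)$. It is decided when $j$ starts, so
$$E[X_j\mathbf 1_B]=E[v_{jn_j}(S_j)\mathbf 1_B]\ge v_{jn}(t)P(B).$$
Outside $B$, apply (1) with $u=\min\{t,S_j\}$ to obtain $v_{jn}(t)\le\mu_{jn}r_n(u)$. Since $C_j>t$, we have $u\ge\max\{\tau_n,t-L_n\}$. Hence $r_n(u)\le\hat r_n(t)$. ∎

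**Theorem 1.** *In every $\Delta$-system, the greedy policy earns at least $V^*/(2\Delta+2)$.*

**Proof.** Here $t_0=\tau_n=0$. Take $A_j=E[X_j]$ and $\phi_n(t)=E[\hat r_n(t)]$.

When $C_j\le t$ we have $v_{jn}(t)\le w_j(t)\le X_j$. Together with Lemma 2(ii), this gives $v_{jn}(t)\le A_j+\mu_{jn}\phi_n(t)$. Lemmas 1 and 2(i) now yield $V^*\le G+\Delta G+(1+\Delta)G$. ∎

### 3.3 Changing the First Slot Gives $2\Delta$

The term $2\Delta$ comes from the first job on each processor. We remove the additive 2 by choosing these jobs through a maximum-weight matching, with a capped charge for expected service time. Put $g_{jn}=\min\{\mu_{jn}/\mu,3\}$.

**Lemma 3 (First Matching).** *There are a matching $M$ of size $\min\{J,N\}$ and numbers $b,\alpha_j,\beta_n\ge0$ such that*
$$v_{jn}(0)\le\alpha_j+\beta_n+bg_{jn}\quad\text{for all }j,n,\tag{2}$$
$$\sum_{(j,n)\in M}v_{jn}(0)=\sum_j\alpha_j+\sum_n\beta_n+b\sum_{(j,n)\in M}g_{jn}.\tag{3}$$
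*Moreover, $\beta_{n_0}=0$ for some processor $n_0$, and $b=0$ if $J<N$. The matching can be found in polynomial time.*

**Proof.** Give the pair $(j,n)$ the weight $v_{jn}(0)-bg_{jn}$. If $J<N$, take $b=0$ and a maximum-weight matching $M$ that covers all jobs.

If $J\ge N$, let $f(b)$ be the largest weight of a matching that covers all processors. Let $f^-(b)$ be the largest weight of one that misses a processor. Both functions are continuous. We have $f(0)\ge f^-(0)$, while $f(b)<0\le f^-(b)$ for large $b$. Choose $b$ with $f(b)=f^-(b)$, and let $M$ attain $f(b)$.

In both cases $M$ has maximum weight, and some maximum-weight matching misses a processor $n_0$. Take an optimal dual solution $(\alpha,\beta)$ of the bipartite matching linear program. Feasibility gives (2), strong duality gives (3), and complementary slackness gives $\beta_{n_0}=0$.

To find $b$, bisect while keeping $f\ge f^-$ at the left endpoint and $f<f^-$ at the right. The interval always contains a root at which the linear weight functions of two matchings cross with different slopes. Such a root is a rational of polynomial length, so it can be recovered exactly after polynomially many steps. ∎

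The *priced greedy policy* starts $M$ at time 0 and is greedy afterwards. It is non-idling and uses only means and current expected rewards.

**Theorem 2.** *In every $\Delta$-system with $\Delta\ge144$, the priced greedy policy earns at least $V^*/(2\Delta)$.*

**Proof.** We use Lemma 2 with $t_0=1$, and note that $\tau_n\le L$. Put $h=\lceil\mu\sqrt\Delta\rceil$.

Let $Q$ consist of the jobs that start at time 0, together with those that start before time $L$ and take more than $h$ slots. Each processor runs at most $2+L/h$ of these jobs. Hence $E|Q|\le N(2+\sqrt\Delta)$.

Define
$$\psi_n(t)=\begin{cases}4b/\mu,&t<\tau_n+h,\\ \min\{4b/\mu,\hat r_n(t)\},&t\ge\tau_n+h,\end{cases}$$
and take the prices
$$A_j=2\alpha_j+E[X_j]+6b\,P(j\in Q),$$
$$\phi_n(t)=\min\Big\{\frac{\beta_n+b}{\mu},\ \frac{\beta_nP(L>t)}{\mu}+E[\psi_n(t)]\Big\}.$$
The functions $\phi_n$ are non-increasing.

*Feasibility.* Fix $j,n,t$ and write $v=v_{jn}(t)$. If the first term attains the minimum in $\phi_n(t)$, the hypothesis of Lemma 1 follows from (2).

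For the second term, observe that
$$vP(L\le t)\le w_j(t)P(\sigma_{jn_0}\le t)\le v_{jn_0}(0)\le\alpha_j+3b.$$
Bound $vP(L>t)$ by (2) and add the two bounds. The residual $z=(v-2\alpha_j-\beta_nP(L>t))^+$ then satisfies
$$z\le b(g_{jn}+3)\le\min\{6b,\ 4b\mu_{jn}/\mu\}.$$
Also $z\le v$. Let $B$ be the event of Lemma 2(ii), so that $zP(B)\le E[X_j\mathbf 1_B]$. Outside $B$, use the first of the following cases that applies.

1. If $t<\tau_n+h$, then $z\le\mu_{jn}\psi_n(t)$.
2. If $j\in Q$, then $z\le6b$.
3. If $C_j\le t$, then $z\le w_j(t)\le X_j$, because $j\notin Q$ implies $S_j\ge1$.
4. Otherwise $C_j>t\ge\tau_n+h$. Then $S_j\ge\tau_n$, since an earlier start would put $j$ in $Q$. Lemma 2(ii) gives $z\le\mu_{jn}\hat r_n(t)$, and hence $z\le\mu_{jn}\psi_n(t)$.

Taking expectations,
$$z\le E[X_j]+6bP(j\in Q)+\mu_{jn}E[\psi_n(t)].$$
This verifies the hypothesis of Lemma 1.

*Cost.* Put $\kappa_n=E[\tau_n]/\mu$. We have $\Delta\mu\phi_n(0)\le\Delta(\beta_n+b)$. Since $h/\mu\le\sqrt\Delta+1$, Lemma 2(i) gives
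$$\sum_t\phi_n(t)\le\Delta\beta_n+4b(\kappa_n+\sqrt\Delta+1)+(1+\Delta)G_n.$$
Lemma 1 therefore yields
$$V^*\le2\sum_j\alpha_j+2\Delta\sum_n\beta_n+(2+\Delta)G+b\sum_n\big(\Delta+4\kappa_n+10\sqrt\Delta+16\big).$$

If $b>0$, every processor $n$ has a partner $j$ in $M$, and $\kappa_n=\mu_{jn}/\mu\in[1,\Delta]$. For $\Delta\ge144$ we have $10\sqrt\Delta+20\le\Delta$. Each term of the last sum is then at most
$$2\Delta+4(\kappa_n-1)\le2\Delta\min\{\kappa_n,3\}=2\Delta g_{jn}.$$
By (3), $V^*\le2\Delta\big(\sum_{(j,n)\in M}v_{jn}(0)+G\big)$. The expression in parentheses is the policy's expected reward. ∎

With Example 1, this shows that the supremum of $V^*/V^{\rm ni}$ over $\Delta$-systems is exactly $2\Delta$ for $\Delta\ge144$.

## 4 A Hardness Result

Example 1 compares non-idling policies with one that idles. We now show that the same gap separates efficient non-idling policies from the best non-idling policy.

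Let $\Phi$ be a CNF formula in $x_1,y_1,\dots,x_m,y_m$. A player chooses each $x_i$ after seeing $y_1,\dots,y_{i-1}$, and the $y_i$ are independent fair coins. The *value* of $\Phi$ is the largest achievable probability of satisfying it. We use the following standard form of Shamir's theorem [15]; see also [16].

**Fact.** *For every fixed $\eta>0$, it is PSPACE-hard to distinguish formulas of value 1 from formulas of value at most $\eta$.*

It follows from the public-coin protocol for PSPACE with perfect completeness, by writing the verifier's final test in CNF with extra player variables at the end. By padding, we may assume that $\Phi$ has exactly $m$ clauses and that $m$ exceeds any required constant.

Fix rational $\Delta>1$ and $\epsilon\in(0,1)$. Choose $d$ and $R$ in Example 1 so that $U\ge2\Delta-\epsilon/2$. Then choose $\eta>0$ with
$$(1-\eta)U\ge2\Delta-\epsilon,\qquad 10R\eta/\bar p\le\epsilon.\tag{4}$$
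These are all constants, and asymptotic notation below refers to $m\to\infty$.

### 4.1 The System

We add two kinds of zero-reward jobs to Example 1. A *filler* may tie up a slow processor until the deadline. A *padding job* certainly does, but padding is in limited supply.

The number of processors tied up by fillers will depend on how well the policy plays the game $\Phi$. Many copies of the game make this number concentrate. The supply of padding is set so that only good play keeps the slow processors away from the urgent jobs.

Put
$$q=m^{-7},\qquad\gamma=\bar p\,m^{-5},\qquad s=m\gamma.$$
Let $k_0\le m^7$ be the least integer with $(1-q)^{k_0}\le1/2$. Then $\theta=1-(1-q)^{k_0}$ lies in $[1/2,1/2+q]$.

**Processors.** There are one fast processor and $K=m^{\lceil30/\epsilon\rceil}$ copies of the following collection of slow processors. They are grouped into *stations*, and $i$ ranges over $1,\dots,m$.

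| Station | Stage | Processors | Literals accepted | Bonus |
|---|---|---|---|---|
| sale | $3i-2$ | $m^8$ | $x_i,\bar x_i$ | $s$ |
| coin | $3i-1$ | $k_0$ | $\bar y_i$ | $\bar p$ |
| sale | $3i$ | $m^8$ | $y_i$ | $s$ |
| test, one per variable | $3m+1$ | $2m^3$ | its two literals | $\bar p$ |
| test, one per clause | $3m+1$ | $m^2$ | its literals | $\bar p$ |
| drain, one per literal | $3m+2$ | $m^8$ | that literal | $0$ |

Each copy has $N_0=O(m^9)$ processors, and $N=KN_0+1$.

**Fillers.** Each copy has one *timer* job for each of its processors, and one job for each of the $4m$ literals. This gives $F_0=N_0+4m$ fillers per copy and $F=KF_0$ in all. Put $t_k=2kF$, and use $a=t_{3m+3}$ in Example 1. Note that $H>a$.

All the $\sigma_{jn}$ are independent. A filler on a slow processor is *long*, meaning that it takes $H$ slots, with probability $p$ plus a *bonus*. The bonus is zero and the short outcome is one slot, with two exceptions.

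- On its own processor, a timer has bonus $\bar p-q$. Its short outcome, which has probability $q$, is $t_k$ slots, where $k$ is the processor's stage.
- On a station of its own copy that accepts it, a literal has the bonus shown in the table.

Call a slow processor *live* if its own timer has the short outcome on it, whether or not the timer is actually run there. These events are independent and have probability $q$. In each copy, declare $y_i$ true if its coin station has a live processor. This has probability $\theta$.

**Padding and urgent jobs.** Define the *ideal bonus* of copy $c$ by
$$I_c=N_0(\bar p-q)+(6m+1)s+(\bar p-s)\,\#\{i:y_i\text{ is true in }c\},$$
and put $Y^*=pF+KE[I_c]$. Add the $2R$ urgent jobs of Example 1, together with
$$D=\lceil KN_0-Y^*+\gamma K/5\rceil$$
padding jobs. This number is positive for large $m$, because $KN_0-Y^*=K(N_0q-O(m))$ and $N_0q\ge m^2$.

Padding takes $H$ slots everywhere, and fillers take $H$ slots on the fast processor. Every mean is at least $pH$ and $L\le H$, so this is a $\Delta$-system. It can be constructed in polynomial time, and $H$ is polynomial in $m$.

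**Counting long fillers.** Under any policy, consider the fillers started on slow processors before time $a$. Let $F'$ be their number, $\Gamma$ their total bonus, and $Y$ the number that are long. Reveal their service times in order of starting. The quantity
$$W_1=Y-pF'-\Gamma\tag{5}$$
is then a sum of at most $F$ martingale differences, each bounded by 1 in absolute value. It has mean zero and variance at most $F$.

### 4.2 Formulas of Value 1

A winning strategy can use up the false literals and still have a literal available for any test.

**Lemma 4 (Good Play).** *If $\Phi$ has value 1, then $V^{\rm ni}\ge(1-\eta)U$.*

**Proof.** Suppose first that padding is unlimited. Start every timer on its own processor at time 0. The live processors of stage $k$ become free at $t_k$. In each copy, follow a winning strategy for $\Phi$ as below, omitting a start if the station has no live processor.

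1. At stage $3i-2$, choose $x_i$ and start its false literal on the sale station.
2. At stage $3i-1$, start $\bar y_i$ on the coin station. This is possible exactly when $y_i$ is true.
3. At stage $3i$, if $y_i$ is false, start $y_i$ on the sale station.
4. At stage $3m+1$, if any test processor is live, choose one and give it a true literal that it accepts. Such a literal exists and is unused.
5. At stage $3m+2$, start every remaining literal on its drain station.

Whenever a slow processor is otherwise free, give it padding. Every slow processor then starts exactly one job of length $H$ before time $a$. The plan uses $KN_0-Y$ padding jobs in doing so.

A sale or drain station has no live processor with probability at most $e^{-m}$. The expected number of live test processors in a copy is $\Lambda=4m^{-3}+m^{-4}$, and $\bar p\Lambda=(4m+1)s$. At least one is live with probability at least $\Lambda-\Lambda^2$. Hence the expected bonus of a copy is at least
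$$E[I_c]-25m^{-6}-O(me^{-m}).$$
Its expected number of started fillers is $F_0-O(me^{-m})$. By (5), $E[Y]\ge Y^*-\gamma K/10$ for large $m$.

The copies contribute independently to $Y$, and each contributes at most $F_0$. Chebyshev's inequality gives
$$P(Y<Y^*-\gamma K/5)\le\frac{100F_0^2}{\gamma^2K}=O(m^{28}/K)\le\eta.$$
Outside this event, $D$ padding jobs suffice.

Now follow this plan with the actual supply, while the fast processor follows Example 1 and afterwards takes any waiting job. If the padding runs out, continue in any non-idling way. When it does not run out, no slow processor takes an urgent job before the deadline. This event depends only on the fillers' service times, so the expected reward is at least $(1-\eta)U$. ∎

### 4.3 Formulas of Small Value

Now let $\Phi$ have value at most $\eta$, and fix an $\ell$-idling policy with $\ell=N^{1-\epsilon}$. By conditioning on its random choices, we may take it to be deterministic. The policy need not respect the roles of the jobs or the division into copies.

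Call a slow processor *lazy* if, before time $a$, it is idle in at least $F$ slots in which a job is left waiting. There are at most $\ell a/F=6(m+1)\ell$ lazy processors. Since $\ell\le2KN_0/m^{30}$, for large $m$ we have
$$F_0\cdot\#\{\text{lazy processors}\}\le\gamma K/100.\tag{6}$$
A copy is *spoiled* if it contains a lazy processor.

We first show that the other processors cannot be saved for later stages.

**Lemma 5 (Timing).** *Let $n$ be a non-lazy processor of stage $k$. If a job is still waiting at time $t_{k+1}$, then $n$ has already started a job of length $H$. In particular, $n$ starts no job during $[t_{k+1},a)$.*

**Proof.** Otherwise $n$ has run only its own short timer and fillers of length one. These occupy at most $t_k+F$ slots. It has been idle in fewer than $F$ slots. This does not account for the $t_k+2F=t_{k+1}$ slots that have elapsed. The last statement follows because $H>a$. ∎

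In each copy, declare $x_i$ true if the job $x_i$ is not started before $t_{3i-1}$. Whether a stage-$k$ processor is live has no effect on decisions before $t_k$. Thus $y_i$ is independent of $(x_1,y_1,\dots,y_{i-1},x_i)$.

The assignment in each copy is therefore a play of a randomized strategy against coins of bias $\theta$. The bias multiplies the probability of any coin sequence by at most $(1+2q)^m\le2$. Hence $\Phi$ is true in a given copy with probability at most $2\eta$. By Markov's inequality,
$$P(\Phi\text{ is true in at least }K/2\text{ copies})\le4\eta.\tag{7}$$

Call a literal job *kept* if it is not started before $t_{3m+1}$. Let $T_c$ count the test processors of copy $c$ that accept a kept literal, and let $Z_c$ count the live ones among them. The table gives
$$\bar p\,qT_c=2s\,\#\{\text{variables with a kept literal}\}+\gamma\,\#\{\text{clauses with a kept literal}\}.\tag{8}$$
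Let $\Gamma_c$ be the part of $\Gamma$ obtained on the processors of copy $c$. The next lemma shows that failing to satisfy $\Phi$ costs $\gamma$, however the policy deviates from the plan of Lemma 4.

**Lemma 6 (Bonus of a Copy).** *On every sample path,*
$$\Gamma_c\le I_c-\gamma\mathbf 1\{\Phi\text{ is false in }c\}+4mq+\bar p(Z_c-qT_c)+F_0\mathbf 1\{c\text{ is spoiled}\}.$$

**Proof.** If $c$ is spoiled, the claim follows from $\Gamma_c\le F_0$ and $I_c\ge(6m+1)s\ge\gamma+\bar pqT_c$. Assume that it is not spoiled. All starts considered below occur before time $a$.

Allow each processor a baseline of $\bar p-q$ for its timer. Suppose a coin or test processor starts an accepted literal without having run its timer. That literal is certainly long, so the processor's total bonus is $\bar p$. This exceeds the baseline by $q$, and it happens at most $4m$ times.

Call any other start of an accepted literal on a coin or test processor a *hit*. A hit requires the processor to be live and its timer to have finished. Thus a coin hit requires $y_i$ to be true, and there are at most $Z_c$ test hits.

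Call a literal *sold* if it starts on a sale station that accepts it. We obtain
$$\Gamma_c\le N_0(\bar p-q)+4mq+\bar p(Z_c-qT_c)+\Sigma,$$
where
$$\Sigma=s\,\#\{\text{sold literals}\}+\bar p\,\#\{\text{coin hits}\}+\bar pqT_c.$$
By Lemma 5, a literal that is sold or used in a coin hit is not kept. Moreover, any sale of $x_i$ occurs before $t_{3i-1}$.

Use (8) to split $\Sigma$ into a share for each variable and a clause term. The clause term is at most $m\gamma=s$. The shares are bounded as follows.

- The share of $x_i$ is $3s$ if one literal is sold and the other is kept. In that case the kept literal is the true one. Otherwise the share is at most $2s$.
- If $y_i$ is false, its share is $3s$ when $y_i$ is sold and $\bar y_i$ is kept. Otherwise it is at most $2s$.
- If $y_i$ is true, its share is $\bar p+2s$ when $\bar y_i$ is used in a coin hit and $y_i$ is kept. Otherwise it is at most $\max\{\bar p+s,3s\}=\bar p+s$.

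The largest shares, together with $s$, sum to $I_c-N_0(\bar p-q)$. If any share is not largest, $\Sigma$ falls short of this sum by at least $s\ge\gamma$. If all are largest, the kept literals are exactly the true ones, and an unsatisfied clause costs $\gamma$. ∎

Summing these losses over the copies exhausts the padding.

**Lemma 7 (Loss of the Urgent Jobs).** *The policy earns at most $1+10R\eta/\bar p$ in expectation.*

**Proof.** Put
$$W_2=\sum_c(I_c-E[I_c]),\qquad W_3=\bar p\sum_c(Z_c-qT_c).$$
The $I_c$ are independent. The set of kept literals is independent of which test processors are live, so given that set, $\sum_cZ_c$ is binomial. Thus $W_2$ and $W_3$, like $W_1$, have mean zero and variance at most $F$.

By Chebyshev's inequality, the probability that any of the three exceeds $\gamma K/100$ is $O(m^{19}/K)\le\eta$. Also $4mq\le\gamma/100$ for large $m$. Combining (5), (6), (7) and Lemma 6, with probability at least $1-5\eta$ we have
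$$Y\le Y^*-\frac{\gamma K}{2}+\frac{5\gamma K}{100}=Y^*-0.45\,\gamma K.\tag{9}$$

Suppose that (9) holds and that an urgent job is still waiting at time $a$. By Lemma 5, every non-lazy slow processor has started a job of length $H$. At most $Y$ of these jobs are fillers. By (6), the number of padding or urgent jobs already started is at least
$$KN_0-Y-\gamma K/100\ \ge\ KN_0-Y^*+0.44\,\gamma K\ \ge\ D+2R$$
for large $m$. This is all of them, a contradiction.

Only urgent jobs on the fast processor earn anything. That processor starts at most one job before time $a$, with expected reward at most 1. Further reward requires (9) to fail, and the total reward is always at most $2R/\bar p$. ∎

We can now state the main result.

**Theorem 3.** *Fix rational $\Delta>1$ and $\epsilon\in(0,1)$. It is PSPACE-hard to distinguish between the following two cases for a $\Delta$-system:*

*(a) some non-idling policy earns at least $2\Delta-\epsilon$;*

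*(b) every $N^{1-\epsilon}$-idling policy earns at most $1+\epsilon$.*

*This holds even when each service time takes at most two values, all times are polynomially bounded, and only a constant number of jobs carry a reward, with one common deadline.*

**Proof.** Apply the construction to the formulas in the Fact, and use Lemmas 4 and 7 with (4). ∎

Zero rewards are not essential. Adding a constant $\delta/J$ to every reward function changes each policy's value by at most $\delta$.

**Corollary 1.** *Fix rational $\Delta>1$ and $1\le\rho<2\Delta$. Unless PSPACE = BPP, no randomized polynomial-time non-idling policy earns at least $V^{\rm ni}/\rho$ on every $\Delta$-system. Unless PSPACE = MA, the same is true of policies given by polynomial-size circuits that are chosen separately for each system.*

**Proof.** Choose $\epsilon$ with $(2\Delta-\epsilon)/\rho>1+\epsilon$. The horizon is polynomial and the total reward is bounded by a constant. Repeatedly simulating such a policy therefore separates (a) from (b) with bounded error.

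For circuits, the prover supplies the circuit and the verifier simulates it. The verifier discards infeasible starts and fills idle processors with waiting jobs, so the simulated policy is always non-idling. ∎

Theorem 2 and Corollary 1 together give the exact threshold $2\Delta$ for rational $\Delta\ge144$.

## 5 Special Cases

### 5.1 Unrestricted Idling

The dependence on $\Delta$ disappears if idling is unrestricted. The following is a routine adaptation of the rounding in [4], and we do not optimize the constant.

**Proposition 1.** *If all rewards vanish after time $T$, a randomized policy running in time polynomial in the input and $T$ earns at least $V^*/4$.*

**Proof.** Maximize $\sum v_{jn}(t)\xi_{jnt}$ over $\xi\ge0$ and $0\le t\le T$, subject to
$$\sum_{n,t}\xi_{jnt}\le1\quad\text{for all }j,\qquad\sum_j\sum_{u\le t}\xi_{jnu}P(\sigma_{jn}>t-u)\le1\quad\text{for all }n,t.$$
The start probabilities of any policy are feasible, so the optimum is at least $V^*$.

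Let each job independently reserve the pair $(n,t)$ with probability $\xi_{jnt}/2$. Start it at its reservation if the processor is free, breaking ties by index. Run all remaining jobs after time $T$. By the second constraint, another job blocks a given reservation with probability at most $1/2$. ∎

### 5.2 Identical Processors

On identical processors an early start does not harm a job, so the same guarantee needs no idling.

**Proposition 2.** *On identical processors, the policy in Proposition 1 can be made non-idling.*

**Proof.** Each processor keeps a virtual clock, initially 0, and scans its reservations in order whenever it is free. It skips a reservation earlier than its clock.

Otherwise it accepts the reservation, say for time $t$, and starts the job immediately. On completion it sets its clock to $t$ plus the observed service time. If the job has already started elsewhere, it uses a fresh sample instead and continues scanning. A processor with no reservations left takes any waiting job.

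The accepted reservations have the same distribution as before. By induction, real time is at most virtual time at each scan. Every accepted job therefore starts no later than its reservation, and its expected reward does not decrease. ∎

For the greedy policy on identical processors, the event $B$ in Lemma 2 is simply $\{S_j\le t\}$. Outside it, (1) gives $v_{jn}(t)\le\mu_{jn}r_n(t)$. We may then take $\phi_n=E[r_n]$ in Theorem 1, which recovers the factor $2+\Delta$ of [1] from the initial state. This factor is tight, as asked in [2].

**Example 2 (Tightness of $2+\Delta$).** Fix $\Delta>1$, take $k$ large, and put $h=\lfloor\Delta k\rfloor$. There are one processor and three deterministic jobs.

- Job 1 has length $k+1$ and the constant reward $k+2$.
- Job 2 has length $k$, reward $k$ and deadline $k$.
- Job 3 has length $h$, reward $h$ and deadline $k+h$.

The greedy policy starts job 1 and misses both deadlines, earning $k+2$. The order 2, 3, 1 earns $2k+2+h$. The ratio tends to $2+\Delta$.

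Our proofs do not use Lemma 2 of [1], which asserts that an optimal policy on identical processors is non-idling. That assertion fails, for the reason identified by Uetz [8]: waiting can reveal information.

**Example 3 (Waiting for Information).** There are two identical processors. Job $A$ takes 1 or 100 slots with equal probability, and earns 100 if it finishes by time 1. Five deterministic jobs have the following (length, reward, deadline): one has $(3,1,4)$, two have $(6,2,7)$, and two have $(3,10,10)$.

Start $A$ and leave the other processor idle for one slot. The deterministic jobs can then earn 24 if $A$ is short and 21 if it is long. The expected total is $72.5$.

A non-idling policy earns at most 25 unless it starts $A$ at time 0. If it does, it must also start a job of one of the three kinds. The deterministic jobs then earn at most $(23,21)$, $(25,12)$ or $(22,20)$, respectively, according as $A$ is short or long. Hence $V^{\rm ni}\le72$.

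## 6 Conclusion

With processor-dependent service times, the guarantee of Chan and Bambos survives at the cost of doubling $\Delta$. Among non-idling policies, that dependence cannot be improved by looking further ahead or by any polynomial-time computation, unless PSPACE = BPP. For rational $\Delta\ge144$, a myopic policy attains the exact threshold $2\Delta$. Restricting attention to non-idling policies thus makes the problem much harder to approximate than allowing idleness.

Several questions remain. For $1<\Delta<144$ we locate the threshold only between $2\Delta$ and $2\Delta+2$. Our reduction also needs two-point distributions and affinities between particular jobs and processors. It does not settle the case of geometric service times, or of processors that differ only in speed.
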